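# Computational Complexity of Quantile and Risk-Sensitive Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how hard it is to solve the fixed-point equations behind quantile-based distributional reinforcement learning. We consider tabular Markov decision processes with discount factor $\gamma\ge 1/2$, horizon $H=(1-\gamma)^{-1}$ and $m$ quantiles. The control equation asks for a policy that is greedy with respect to its own return quantiles. We show that a randomized solution always exists, and that finding one is PPAD-complete for every $m\ge2$. When actions are ranked by the mean, as in QR-DQN, the problem turns from polynomial-time solvable to PPAD-hard at accuracy $\Theta(\min\{H,H^2/m\})$. When they are ranked by any other distorted expectation, as in risk-sensitive IQN, it is PPAD-hard already at accuracy $\Omega(H)$, however many quantiles are used. For every such distortion, greedy value iteration can also oscillate forever, even with exact return distributions. This gives a negative answer to a question of Dabney, Ostrovski, Silver and Munos (2018). Finally, we show that quantile policy evaluation, and control with one quantile, are polynomial-time equivalent to deterministic discounted games.

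## 1 Introduction

Reinforcement learning now drives systems that play video games [1], navigate stratospheric balloons [2] and race simulated cars [3]. Its classical theory is built on the Bellman equation for expected returns, which is computationally benign. A policy is evaluated by solving a linear system, and the optimality equation is solved by a linear program [4]. A learning algorithm therefore tracks a target that is known to be within reach.

Distributional reinforcement learning replaces the expected return by its law [5, 6]. Many practical agents represent this law by quantiles. The quantile regression deep Q-network (QR-DQN) keeps $m$ quantiles for each state and action, and acts greedily with respect to their average [7]. The implicit quantile network (IQN) may also weight the quantile levels unevenly, which produces risk-averse or risk-seeking behavior [8]. Both agents look for quantiles that are reproduced by a Bellman update under their own greedy policy.

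For a fixed policy, the convergence and sample complexity of quantile methods are well understood [9, 10, 11]. Much less is known about control. Dabney et al. [8] closed their paper by asking whether distorted expectations converge to a fixed point, and whether the control theory for the mean [5] extends to some class of risk-sensitive policies. Behind this lies a question that does not depend on the update rule: can *any* efficient algorithm solve the equation that these agents try to solve?

The categorical representation offers little guidance. Its projection is linear and preserves the mean, so evaluation is again a linear system [12] and risk-neutral control inherits the classical theory [13]. The quantile projection has neither property [14]. Two actions can have the same score and differently shaped laws, and the choice between them changes the scores at earlier states. We show that this effect lets a single agent with a single reward function simulate an arbitrary circuit with feedback.

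### 1.1 Our Contributions

Call a policy $\varepsilon$-consistent if it is greedy, up to $\varepsilon$, with respect to its own quantile fixed point. Let $\Delta=\min\{H,H^2/m\}$. For $\gamma\ge1/2$, our results are as follows.

| Problem | Complexity |
|---|---|
| Control by the mean, $m\ge2$ | polynomial time for $\varepsilon\ge2\Delta$; PPAD-hard for $\varepsilon\le c\Delta$ |
| Control by any other distortion $\mu$, $m\ge2$ | trivial for $\varepsilon\ge2H$; PPAD-hard for $\varepsilon\le c_\mu H$ |
| Evaluation with any $m$, and control with $m=1$ | equivalent to discounted games |

We first prove in Theorem 3.1 that an exactly consistent randomized policy exists, and that finding one is in PPAD.

We next locate the accuracy threshold for risk-neutral control in Theorem 3.2, up to a universal constant and simultaneously in $m$ and $H$. At the same accuracy, it is NP-hard to decide whether a deterministic solution exists.

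We then treat risk-sensitive control in Theorem 3.3. The mean is the only distorted expectation for which more quantiles remove the hardness. Corollary 3.4 answers the question of [8] without any complexity assumption.

Finally, Theorem 3.5 characterizes evaluation. It also shows that the condition $m\ge2$ is the right one, since control with one quantile reduces to a contraction.

Technically, we encode a bit in the shape of a return law and convert that shape back into a score. For the mean, one projection moves a score by only $O(H/m)$. We build a chain that accumulates this effect over order $\min\{m,H\}$ projections. The chain reads low quantiles and writes high quantiles, so successive gates do not interfere. For other distortions, an averaging argument finds a window of quantile levels that separates two laws of equal score.

### 1.2 Related Works

**Quantile Distributional Reinforcement Learning.** Dabney et al. [7] proved that the quantile-projected evaluation operator is a contraction. Rowland et al. [9] proved convergence of quantile temporal-difference learning to its set of fixed points, and bounded their error by $O(H^2/m)$. The easy half of Theorem 3.2 is their argument. Finite-sample results for evaluation appear in [10, 11]. For control, Bellemare et al. [5] showed that the unprojected optimality operator is not a contraction and can lack a fixed point under some tie-breaking rules. In that setting the means still converge, and an optimal policy is exactly consistent. We know of no earlier hardness result for the quantile control equation.

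**Risk-Sensitive Control.** Lim and Malik [15] showed that the greedy rule for conditional value-at-risk (CVaR) need not find an optimal policy. Marthe et al. [16] characterized the functionals that finite-horizon dynamic programming can optimize. Mannor and Tsitsiklis [17] proved NP-hardness of mean-variance optimization. These results concern optimality. Consistency is a different requirement, which backward induction always meets over a finite horizon.

**Complexity of Fixed Points.** Stationary equilibria of general-sum stochastic games are PPAD-hard to compute [18, 19]. Like those reductions, ours represents circuit variables by action probabilities. They use several players with different rewards, which are unavailable here. We reduce from the Pure-Circuit problem of Deligkas et al. [20]. Discounted games were studied by Zwick and Paterson [21]. For recent algorithms for sup-norm contractions and related games, see [22, 23]; our proofs do not use them.

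Section 2 sets up the problem and Section 3 states the results. Section 4 presents the constructions and derives the theorems from several lemmas. Section 5 works through an example and Section 6 concludes. The appendices prove all the lemmas.

## 2 Preliminaries

### 2.1 Problem Setup

A Markov decision process (MDP) has finitely many states, a finite set of actions at each state, and a discount factor $\gamma\in(0,1)$. Each pair $(s,a)$ has a finitely supported joint law for the reward $R\in[-1,1]$ and the next state $S'$. All data are rational and written in binary. We put $H=(1-\gamma)^{-1}$. Policies are stationary and may be randomized.

### 2.2 Quantile Projections and Fixed Points

For a law $\nu$ with distribution function $F_\nu$, let $F_\nu^{-1}(\tau)=\inf\{x:F_\nu(x)\ge\tau\}$. A number $x$ is a *$\tau$-quantile* if $F_\nu(x-)\le\tau\le F_\nu(x)$. These numbers form the interval $[F_\nu^{-1}(\tau),F_\nu^{-1}(\tau+)]$. The metric $W_\infty$ is the supremum distance between quantile functions.

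Let $\mathscr P_m$ be the set of laws $\eta=\frac1m\sum_{i=1}^m\delta_{\theta_i}$ with $\theta_1\le\dots\le\theta_m$, and let $\tau_i=(2i-1)/(2m)$. We call $\eta$ a *projection* of $\nu$ if each $\theta_i$ is a $\tau_i$-quantile of $\nu$. Since $F_\eta(x)=i/m$ means $\theta_i\le x<\theta_{i+1}$, a projection satisfies

$$|F_\eta(x)-F_\nu(x)|\le\frac1{2m}\qquad\text{for all }x. \tag{1}$$

Thus $F_\eta(x)$ is a *rounding* of $F_\nu(x)$, that is, a nearest multiple of $1/m$. In particular, a law in $\mathscr P_m$ is its own only projection. We also allow $m=\infty$. Then all compactly supported laws are admitted, and projection and rounding do nothing.

Given a table $\eta=(\eta(s,a))$ and a policy $\pi$, the *target* at $(s,a)$ is the law of $R+\gamma Z$, where $A'\sim\pi(\cdot\mid S')$ and $Z\sim\eta(S',A')$. The table is a *quantile fixed point* of $\pi$ if each entry is a projection of its target. We write $\theta(s,a,i)$ for its atoms.

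The update that always takes least quantiles is a $\gamma$-contraction in $W_\infty$ [7], so a quantile fixed point exists. Other choices of quantiles can give other fixed points [9]. All of them are supported in $[-H,H]$, because the largest absolute value $M$ in their supports satisfies $M\le1+\gamma M$. For $m=\infty$, the fixed point is the table of true return laws.

### 2.3 Distorted Expectations and Consistent Policies

A *distortion* is a probability measure $\mu$ on $(0,1)$, with distribution function $G$. The *score* of a law $\nu$ supported in $[-D,D]$ is

$$\rho(\nu)=\int F_\nu^{-1}(\tau)\,\mu(\mathrm d\tau)=D-\int_{-D}^{D}G(F_\nu(x))\,\mathrm dx. \tag{2}$$

The uniform distortion gives the mean. Other choices give CVaR, value-at-risk and the remaining criteria of [8]. On $\mathscr P_m$, the score is $\sum_iw_i\theta_i$ with weights $w_i=G(i/m)-G((i-1)/m)$.

A pair $(\pi,\eta)$ is an *$\varepsilon$-solution* if $\eta$ is a quantile fixed point of $\pi$ and

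$$\sum_a\pi(a\mid s)\,\rho(\eta(s,a))\ge\max_a\rho(\eta(s,a))-\varepsilon\qquad\text{for all }s. \tag{3}$$

We then call $\pi$ *$\varepsilon$-consistent*. The $0$-solutions are the fixed points of the greedy quantile update when ties may be broken at random. Every policy is $2H$-consistent.

### 2.4 Background from Complexity Theory

PPAD [24] is the class of search problems for which computing a Nash equilibrium is complete. We use two published results about it.

A *Pure-Circuit* instance consists of variables and gates, with each variable the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

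**Proposition 2.1** ([20]). *Finding a solution of a Pure-Circuit instance is PPAD-complete.*

**Proposition 2.2** ([24], [25, Proposition 2.2]). *Consider a family of maps $f$ from rational boxes to themselves that are computable in polynomial time and have Lipschitz constants at most exponential in a polynomial of the input size. Given $\zeta>0$ in binary, finding $x$ with $\|f(x)-x\|_\infty\le\zeta$ is in PPAD.*

A *discounted game* is a directed graph without sinks, with rational edge rewards $r_e$, a rational discount factor $\gamma$, and a label Max or Min on each vertex. Solving it means computing the unique vector $x$ for which each $x_v$ is the maximum, respectively the minimum, of $r_e+\gamma x_u$ over the edges $e=(v,u)$.

## 3 Main Results

### 3.1 Existence of Solutions

We first show that the control equation can always be solved.

**Theorem 3.1.** *For finite $m$, a $0$-solution exists. If $m$ is given in unary and the weights are rational, then finding a rational $0$-solution is in PPAD, and deciding whether there is one with a deterministic policy is in NP. For $m=\infty$, a $0$-solution exists whenever $\mu$ has no atoms.*

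The proof is in Section 4.1. To state the lower bounds, fix $m$, $\mu$ and a rational $\gamma$. We say that *control is hard at accuracy $\varepsilon$* if both of the following hold for MDPs with at most three actions per state.

- Finding an $\varepsilon$-consistent policy is PPAD-hard.
- It is NP-hard to distinguish MDPs that have a deterministic $0$-consistent policy from MDPs that have no deterministic $\varepsilon$-consistent policy.

For finite $m$ and rational weights, Theorem 3.1 then makes finding an $\varepsilon$-solution PPAD-complete.

### 3.2 Risk-Neutral Control

**Theorem 3.2.** *Let $\mu$ be uniform, let $2\le m<\infty$, let $\gamma\in(0,1)$ be rational, and put $\Delta=\min\{H,H^2/m\}$.*

1. *A deterministic $2\Delta$-consistent policy can be found in polynomial time.*
2. *Control is hard at accuracy $2^{-13}\gamma^5\Delta$.*

The proof is in Section 4.3. The algorithm in part 1 ignores the quantiles and solves the ordinary MDP. For $\gamma\ge1/2$, part 2 says that no polynomial-time algorithm improves on it by more than a universal constant, unless all of PPAD is solvable in polynomial time.

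The theorem can also be read as a bound on the number of quantiles. Let $\gamma\ge1/2$ and $\varepsilon\le2^{-18}H$. Then the problem is hard for $2\le m\le2^{-18}H^2/\varepsilon$ and easy for $m\ge2H^2/\varepsilon$.

### 3.3 Risk-Sensitive Control

For every other distortion, the hardness does not fade as $m$ grows.

**Theorem 3.3.** *Let $\mu$ be any non-uniform distortion. There is $c_\mu>0$ such that, for every finite $m\ge2$ and every rational $\gamma\in(0,1)$, control is hard at accuracy $c_\mu\gamma^4H$. If $\mu$ has no atoms, the same holds for $m=\infty$.*

*Greedy value iteration* chooses a deterministic policy $\pi_k$ that maximizes the scores of $\eta_k$. It then obtains $\eta_{k+1}$ by projecting the targets under $\pi_k$, using least quantiles.

**Corollary 3.4.** *Let $\mu$ be non-uniform, let $2\le m\le\infty$, and let $\gamma\in(0,1)$ be rational. There is an MDP with a pair $(s,a)$ such that greedy value iteration satisfies*

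$$\limsup_k\rho(\eta_k(s,a))-\liminf_k\rho(\eta_k(s,a))\ge c_\mu\gamma^4H$$

*from every initial table and however ties are broken.*

Both results are proved in Section 4.4. For $m=\infty$ and the mean, the scores follow classical value iteration and converge [5]. The mean is therefore the only distortion with this property, which answers the question of [8].

**Remark.** The lower bounds also cover algorithms that only make the Bellman residual small. Suppose that (3) holds and each atom lies within $\zeta$ of a $\tau_i$-quantile of its target. Write each such quantile as a convex combination of the least and greatest ones, and freeze the coefficients. The resulting update is a $\gamma$-contraction [9], so its fixed point is within $H\zeta$ of the table. Hence $\pi$ is $(\varepsilon+2H\zeta)$-consistent.

### 3.4 Policy Evaluation

**Theorem 3.5.** *The following problems are polynomial-time equivalent when $\gamma$ is part of the input:*

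1. *solving a discounted game;*
2. *computing a quantile fixed point of a given rational policy, with $m$ given in unary;*
3. *the same problem for any one fixed $m\ge1$;*
4. *computing a $0$-solution for $m=1$.*

The proof is in Section 4.5. Discounted games thus play the role for quantiles that linear systems play for the categorical representation [12]. For fixed $\gamma$ these problems are solvable in polynomial time by iteration and rounding, whereas control with $m\ge2$ is hard for every fixed $\gamma$.

## 4 Proof Outlines

### 4.1 Analysis of Existence and PPAD Membership

Let $m$ be finite and the weights rational. Following [9, 26], we write the quantile conditions as estimating equations. We then smooth them at a scale $\zeta\in(0,1/2)$.

For $\theta$ in the box with coordinates in $[-2H,2H]$, put $\rho_\theta(s,a)=\sum_iw_i\theta(s,a,i)$ and

$$\pi_\theta(a\mid s)\propto\Big(\zeta+\rho_\theta(s,a)-\max_{a'}\rho_\theta(s,a')\Big)_+,\qquad \chi(y)=\min\{1,(y/\zeta)_+\}.$$

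With $A'\sim\pi_\theta(\cdot\mid S')$ and $J$ uniform on $\{1,\dots,m\}$, define

$$E_{s,a,i}(\theta)=\mathbb E\,\chi\big(\theta(s,a,i)-R-\gamma\theta(S',A',J)\big).$$

Let $f$ add $\tau_i-E_{s,a,i}(\theta)$ to each coordinate and clip the result to the box. The normalizing sum in $\pi_\theta$ is at least $\zeta$, so $f$ has Lipschitz constant polynomial in the input size and $1/\zeta$.

**Lemma 4.1.** *There is a polynomial $P$ such that, for input size $B$ and $\zeta=2^{-P(B)}$, any rational $\theta$ with $\|f(\theta)-\theta\|_\infty\le\zeta$ can be converted into a rational $0$-solution in polynomial time. Moreover, a deterministic $0$-consistent policy belongs to a $0$-solution of polynomial size.*

The lemma is proved in Appendix A. With Proposition 2.2, it gives Theorem 3.1 for rational weights. Existence for real weights follows by taking a convergent subsequence, since the conditions defining a $0$-solution are closed in $(w,\pi,\theta)$.

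Now let $m=\infty$. The law of the first $n$ rewards is continuous in $\pi$, and the remaining rewards contribute at most $\gamma^nH$. So the return laws are weakly continuous in $\pi$. If $G$ is continuous, (2) shows that the scores are continuous as well. Kakutani's theorem, applied to the map from $\pi$ to the set of policies greedy for its scores, gives a $0$-solution. ∎

### 4.2 Analysis of the Circuit Reduction

Both hardness proofs use two kinds of transition.

- An *exit with value $y\in[-H,H]$* pays $y/H$ and enters an absorbing state that pays $y/H$ forever. At a fixed point it contributes $\delta_y$ to the target.
- Let $\beta=\gamma^\ell$ with $\ell\ge2$, and let $|y|\le(1-\beta)H$. A *jump to $u$ with factor $\beta$ and offset $y$* starts a deterministic path of $\ell$ transitions that ends at the state $u$. Each of these transitions pays $y/((1-\beta)H)$.

At a fixed point, a jump contributes the law of $y+\beta Z$ with $Z\sim\eta_u$, where $\eta_u$ is a projection of $\sum_a\pi(a\mid u)\eta(u,a)$. Indeed, only the last state before $u$ has a nontrivial projection. All jumps to $u$ will share one path, so $\eta_u$ is unambiguous.

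Suppose that $\pi$ gives probability at least $1-\omega$ to actions at $u$ whose distribution functions all equal $t$ at a point $x$. Then

$$|F_{\eta_u}(x)-t|\le2\omega. \tag{4}$$

The mixture is within $\omega$ of $t$, and since $t$ is a multiple of $1/m$, rounding moves it by at most another $\omega$.

A *network* is a finite set of nodes, each with one or two input nodes and a tag in $\{1,2\}$. We turn it into an MDP in which each node $v$ is a state with the following actions.

- The action *stop* is a lottery over exits that depends only on the tag of $v$. Its law will lie in $\mathscr P_m$, and its score is $t_1$ or $t_2$ according to the tag.
- For each input $u$, the action *read$(u)$* pays zero and moves to a state $\hat u$.

The state $\hat u$ starts a fixed acyclic collection of single-action states, from which every path leads to an exit or to $u$. We call this collection, together with the two stop lotteries, a *gadget*.

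Let $\pi_u$ be the probability of stopping at $u$. The law of read$(u)$ is the law at $\hat u$ scaled by $\gamma$, so its score $x_u$ is the same wherever the action is offered. The gadget has *margin* $\sigma>0$ and *tolerance* $\omega\in(0,1/2)$ if there are numbers $x^-,x^+$ such that

$$x^-+\sigma\le t_1,\qquad t_1+\sigma\le t_2,\qquad t_2+\sigma\le x^+, \tag{5}$$

and such that, for every network, every policy and every quantile fixed point of that policy,

$$\pi_u\le\omega\ \Rightarrow\ x_u\le x^-,\qquad\qquad \pi_u\ge1-\omega\ \Rightarrow\ x_u\ge x^+. \tag{6}$$

**Lemma 4.2.** *If there is a gadget with rational data, margin $\sigma$ and rational tolerance $\omega$, then control is hard at accuracy $\omega\sigma/2$.*

The proof is in Appendix B.1. It remains to construct the gadgets.

### 4.3 Analysis of Risk-Neutral Control

For part 1 of Theorem 3.2, compute a deterministic optimal policy by linear programming, and take any of its quantile fixed points. By (1), a projection changes the mean of a law on $[-H,H]$ by at most $H/m$. The table of means therefore satisfies the policy's ordinary Bellman equation up to $H/m$. It is then within $H^2/m$ of the optimal action values, so (3) holds with $\varepsilon=2H^2/m$. It also holds with $\varepsilon=2H$.

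For part 2, let $\ell\ge2$ be the least integer with $\beta=\gamma^\ell<1/2$. Put

$$n=\Big\lfloor\frac m2\Big\rfloor,\qquad k=\Big\lceil\frac{\min\{m,H\}}8\Big\rceil,\qquad q=\frac2{3m}.$$

The gadget has states $z_0,\dots,z_k$, with $z_k=\hat u$.

- The state $z_0$ exits with value $-H$ with probability $n/m$, and with value $0$ otherwise.
- For $j\ge1$, the state $z_j$ jumps to $u$ with probability $q$, using factor $\beta$ and offset $H/2$. Otherwise it pays zero and moves to $z_{j-1}$.

Define

$$\alpha=\gamma^{k+1}H,\qquad \lambda=\frac\gamma m\sum_{i=0}^{k-1}\gamma^i,\qquad \sigma=\frac{\lambda\beta\alpha}6,\qquad x^-=-\frac{n\alpha}m+\lambda\Big(\frac H2-\beta\alpha\Big).$$

The stop actions exit deterministically with values $t_1=x^-+\sigma$ and $t_2=x^-+2\sigma$, and we set $x^+=x^-+3\sigma$. These exits are admissible because $-\alpha/2\le x^-<x^+\le\lambda H/2\le H$.

**Lemma 4.3.** *In this gadget, $x_u=x^-$ if $\pi_u\le1/32$. If $\pi_u\ge31/32$ and $u$ has stop value $t$, then $x_u=x^-+\lambda\beta(t+\alpha)$.*

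The proof is in Appendix B.2. Since $t\ge-\alpha/2$, the second value is at least $x^+$. So the gadget has margin $\sigma$ and tolerance $1/32$.

Bernoulli's inequality gives $\gamma^{k-1}\ge1-(k-1)/H\ge7/8$, and the choice of $\ell$ gives $\beta\ge\gamma^2/2$. Therefore

$$\sigma\ge\frac16\cdot\frac{7\gamma k}{8m}\cdot\frac{\gamma^2}2\cdot\frac{7\gamma^2H}8\ge\frac{49}{6144}\gamma^5\Delta\ge2^{-7}\gamma^5\Delta.$$

Lemma 4.2 now gives hardness at accuracy $2^{-13}\gamma^5\Delta$. ∎

### 4.4 Analysis of Risk-Sensitive Control

We use two laws of nearly equal score: a constant, and a two-point law with mass $p$ on its lower point. The next lemma finds a window $[b_0,b_1]$ of quantile levels in which they contribute differently to the score. It is proved in Appendix C.1.

**Lemma 4.4.** *Let $\mu$ be non-uniform. There are $\kappa\in(0,1)$ and a rational $\omega\in(0,1/2)$ with the following property. For every $2\le m\le\infty$, there are rationals $0<b_0<b_1<1$ and $p\in(0,1)\setminus[b_0,b_1]$, with $mp$ an integer if $m<\infty$, and numbers $\Gamma_0,\Gamma_p,\Gamma_1\in[0,1]$, such that:*

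1. *the number $\Lambda=(1-G(p))\Gamma_0+G(p)\Gamma_1-\Gamma_p$ satisfies $|\Lambda|\ge\kappa$;*
2. *if $t_0\in\{0,p,1\}$, $t\in[0,1]$ and $|t-t_0|\le2\omega$, then every rounding $y$ of $b_0+(b_1-b_0)t$ satisfies $|G(y)-\Gamma_{t_0}|\le|\Lambda|/100$.*

Put $D=\gamma H$, and let $\ell\ge2$ be the least integer with $\beta=\gamma^\ell\le\kappa/1000$. Choose a rational $g\in[0,1]$ within $\beta$ of $1-G(p)$. Consider the quantile functions

$$\phi_{\rm flat}(\tau)=\tfrac12g,\qquad \phi_{\rm step}(\tau)=\tfrac12\mathbf 1\{\tau>p\}.$$

Let $(\phi_0,\phi_1)=(\phi_{\rm flat},\phi_{\rm step})$ if $\Lambda>0$, and take the opposite order otherwise.

We describe the lotteries by a uniform variable $U$ on $(0,1)$. Each has finitely many outcomes. The state $\hat u$ acts as follows.

- If $U\le b_0$, it exits with value $H\phi_0(U)-\beta D$.
- If $b_0<U\le b_1$, it jumps to $u$ with factor $\beta$ and offset $H\phi_0(U)$. This offset is constant on the window.
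- If $U>b_1$, it exits with value $H\phi_0(U)+\beta D$.

The stop action with tag $j$ exits with value $D\phi_1(U)+o_j$.

**Lemma 4.5.** *There are rationals $o_1,o_2\in[-2\beta D,2\beta D]$ for which this gadget has margin $\sigma=\gamma\beta D\kappa/10$ and tolerance $\omega$.*

The proof is in Appendix C.2. Since $\beta\ge\gamma^2\kappa/1000$, Lemma 4.2 gives Theorem 3.3 with $c_\mu=\omega\kappa^2/20000$. ∎

*Proof of Corollary 3.4.* Use this gadget on a single node $v$ that is its own input. Let $\eta'_k$ be generated by the same policies $\pi_k$, but started from a quantile fixed point of an arbitrary policy. By contraction, the scores of $\eta_k$ and $\eta'_k$ differ by $o(1)$.

In $\eta'_k$, all laws are supported in $[-H,H]$, and the absorbing states and the stop action have their fixed-point laws. The law of read$(v)$ at time $k+\ell+1$ is obtained by feeding $\eta_v=\eta'_k(v,\pi_k(v))$ into the gadget. The computation in Appendix C.2 depends only on this input law. Its first step gives the shape (8) of read$(v)$ at all times $k\ge\ell+1$, and its second step then gives (6) with a delay of $\ell+1$.

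Hence the following holds for large $k$. If $\pi_k$ stops, the read score at time $k+\ell+1$ is at least $x^+-o(1)$, so $\pi_{k+\ell+1}$ reads. If $\pi_k$ reads, that score is at most $x^-+o(1)$, so $\pi_{k+\ell+1}$ stops. Both cases recur forever, and $x^+-x^-\ge3\sigma\ge c_\mu\gamma^4H$. ∎

### 4.5 Analysis of Policy Evaluation

A *min–max system* has one equation for each unknown $x_j$. The equation sets $x_j$ equal to the output of a circuit of binary min and max gates, whose inputs have the form $r+\gamma x_{j'}$ with rational $r\in[-1,1]$. Such a system defines a contraction, so it has a unique solution. The following lemmas are proved in Appendix D.

**Lemma 4.6.** *Given rational probabilities $p_1,\dots,p_K$ and a rational $\tau\in(0,1)$, one can construct in polynomial time a min–max circuit that maps $(y_1,\dots,y_K)$ to the least $\tau$-quantile of $\sum_ep_e\delta_{y_e}$.*

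**Lemma 4.7.** *Solving a min–max system reduces in polynomial time to solving a discounted game of out-degree two.*

**Lemma 4.8.** *For every finite $m\ge1$, solving a discounted game of out-degree two reduces to finding any quantile fixed point of a single-action MDP, in time polynomial in $m$ and the size of the game.*

By Lemma 4.6, the evaluation equations with least quantiles form a min–max system. So do the equations that set $\theta(s,a,1)$ equal to the least median of $\max_{a'}\{R+\gamma\theta(S',a',1)\}$. Their solution, with a deterministic greedy policy, is a $0$-solution for $m=1$. Lemma 4.7 therefore reduces problems 2–4 of Theorem 3.5 to problem 1.

Conversely, a discounted game with rescaled rewards is itself a min–max system. Lemmas 4.7 and 4.8 reduce it to each of problems 2–4. ∎

## 5 A Numerical Example

We compute the gadget of Section 4.3 exactly for $m=2$ and $\gamma=1/2$. Here $H=2$, $k=1$, $q=1/3$, $\beta=1/4$ and $t_1=-5/192$.

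Let $z\le z'$ be the atoms of $\eta_u$. The target at $\hat u$ puts masses $\frac13,\frac13,\frac16,\frac16$ on $-1,\ 0,\ 1+z/4,\ 1+z'/4$. Its quartiles are $-1$ and $1+z/4$. So read$(u)$ has atoms $-1/2$ and $1/2+z/8$, and its score is $z/16$.

Take one node with tag 1 that reads itself.

| Stopping probability | Lower atom $z$ | Read score | Greedy action |
|---|---|---|---|
| $0$ | $-1/2$ | $-6/192$ | stop |
| $1$ | $-5/192$ | $-5/3072$ | read |
| $1/2$ | $-5/12$ | $-5/192$ | both |

Neither deterministic policy is $0$-consistent. In the last row, every point of $[-1/2,t_1]$ is a lower quartile of the mixture, and the choice $z=-5/12$ gives a $0$-solution.

## 6 Conclusions

We have classified the complexity of the tabular quantile Bellman equations. Evaluation is equivalent to solving a discounted game. Control is PPAD-complete as soon as there are two quantiles. For $\gamma\ge1/2$, the best accuracy attainable in polynomial time has order $\min\{H,H^2/m\}$ for the mean and order $H$ for every other distortion, unless PPAD is tractable.

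These are worst-case statements about self-consistent stationary policies. They do not prevent an agent from earning high returns without converging, and we have not optimized the constants. It remains open whether two actions per state suffice, what happens under the quantile Huber loss with a large smoothing parameter, and which structural conditions on an MDP make control tractable.

## Appendix A Omitted Proof of PPAD Membership

*Proof of Lemma 4.1.* We use a standard fact. If a rational system $Ax\ge b$ is infeasible, Farkas' lemma gives $y\ge0$ of polynomial size with $y^\top A=0$ and $y^\top b=1$. Then $Ax\ge b-\zeta\mathbf 1$ is infeasible for $\zeta<1/\|y\|_1$. So a system that can be satisfied up to a suitable exponentially small error is feasible. We apply this to two systems whose sizes are polynomial in $B$ and do not depend on $\zeta$. This determines $P$.

*Clipping is inactive.* If a coordinate were clipped at $2H$, we would have $\theta(s,a,i)\ge2H-\zeta$. Every argument of $\chi$ in $E_{s,a,i}$ would then be at least $2H-\zeta-1-2\gamma H=1-\zeta\ge\zeta$. So $E_{s,a,i}=1$ and the coordinate would move down, a contradiction. At the lower boundary, the same argument gives $E_{s,a,i}=0$. Hence $|E_{s,a,i}(\theta)-\tau_i|\le\zeta$ for all coordinates.

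*Rounding the atoms.* Let $\mathcal L$ consist of the affine forms

$$\theta(s,a,i)-r-\gamma\theta(s',a',j)\qquad\text{and}\qquad\rho_\theta(s,a)-\rho_\theta(s,a'),$$

together with their negatives, where $(r,s')$ ranges over the outcomes of $(s,a)$. Require $L(\theta^*)\ge0$ for every $L\in\mathcal L$ with $L(\theta)\ge-\zeta$. The point $\theta$ satisfies this system up to $\zeta$, so linear programming finds an exact solution $\theta^*$.

If $L(\theta^*)>0$, the constraint for $-L$ was not imposed, so $L(\theta)>\zeta$. Consequently

$$\mathbf 1\{L(\theta^*)>0\}\le\chi(L(\theta))\le\mathbf 1\{L(\theta^*)\ge0\}\qquad\text{for all }L\in\mathcal L.$$

Also, every action in the support of $\pi_\theta$ maximizes $\rho_{\theta^*}$.

*Rounding the policy.* Require that $\pi$ be a policy supported on maximizers of $\rho_{\theta^*}$, and that for all $(s,a,i)$,

$$\mathbb P_\pi\big(R+\gamma\theta^*(S',A',J)<\theta^*(s,a,i)\big)\le\tau_i\le\mathbb P_\pi\big(R+\gamma\theta^*(S',A',J)\le\theta^*(s,a,i)\big).$$

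This system is linear in $\pi$, and its nontrivial coefficients are sums of transition probabilities divided by $m$. By the previous step, $\pi_\theta$ satisfies it up to $\zeta$. Linear programming therefore finds an exact solution $\pi^*$.

Quantiles of one law at increasing levels are nondecreasing. So $\theta^*$ is sorted, $\rho_{\theta^*}$ is its score, and $(\pi^*,\theta^*)$ is a $0$-solution.

For the last claim, start from an exact solution with a deterministic policy and form the first system with $\zeta=0$. It is feasible, so it has a solution of polynomial size. That solution preserves every weak inequality among outcomes and among scores. It is therefore a $0$-solution with the same policy. ∎

## Appendix B Omitted Proofs of the Reduction and Risk-Neutral Control

### B.1 Proof of Lemma 4.2

Let $\pi$ be $(\omega\sigma/2)$-consistent. Give node $v$ the value $1$ if $\pi_v\ge1-\omega$, the value $0$ if $\pi_v\le\omega$, and the value $\bot$ otherwise.

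Let $t$ be the stop score at $v$, and let $y_v$ be its largest read score. Condition (3) has two consequences.

- If $y_v\ge t+\sigma/2$, then $\pi_v\sigma/2\le\omega\sigma/2$, so $v$ has value $0$.
- If $y_v\le t-\sigma/2$, then $(1-\pi_v)\sigma/2\le\omega\sigma/2$, so $v$ has value $1$.

By (5) and (6), a node therefore has value $0$ if some input has value $1$, and has value $1$ if all its inputs have value $0$.

*PPAD-hardness.* Take one node for each variable of a Pure-Circuit instance. The output of a NOR gate gets that gate's inputs and tag 1. For a PURIFY gate with input $u$ and outputs $v,v'$, add a node $\bar u$ with the single input $u$ and tag 1. Give $v$ and $v'$ the single input $\bar u$, and the tags 1 and 2.

The NOR rule holds by the preceding paragraph. If $u$ has a Boolean value, then $v$ and $v'$ both copy it. In every case, $x_{\bar u}$ is at distance at least $\sigma/2$ from one of $t_1,t_2$, so one of $v,v'$ has a Boolean value. The values thus solve the instance. The gadget is fixed, so the MDP has polynomial size, and Proposition 2.1 applies.

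*NP-hardness.* We use the standard argument for kernels of directed graphs (cf. [27]). Take a Boolean circuit of NOR gates with output $o$. Represent each input variable by two nodes that read each other, and each gate by one node. Add a node whose inputs are itself and $o$. Give all nodes tag 1. This network has a Boolean assignment in which each node is the NOR of its inputs if and only if the circuit is satisfiable.

A deterministic $(\omega\sigma/2)$-consistent policy gives such an assignment. Conversely, take such an assignment, let the nodes of value $1$ stop, and use least quantiles throughout. If $u$ has value $1$, then $x_u$ does not depend on the policy at other nodes. Let each node of value $0$ read an input of value $1$ with the largest $x_u$. By (5) and (6), this policy is exactly greedy. ∎

### B.2 Proof of Lemma 4.3

Let $N_j(x)$ be the number of atoms at $z_j$ that exceed $x$. Let $N(x)$ be the same count for the law of $H/2+\beta Z$ with $Z\sim\eta_u$. By (1), $N_j(x)$ is an integer within $1/2$ of

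$$N'+\frac2{3m}\big(N(x)-N'\big),\qquad\text{where }N'=N_{j-1}(x/\gamma). \tag{7}$$

*The low atoms.* Since $\beta<1/2$, we have $N(x)=m$ for $x<0$. Inductively $N'\in\{m-n,m\}$ for such $x$, so the correction in (7) lies in $[0,1/3]$ and $N_j(x)=N'$. Thus $z_j$ has $n$ atoms at $-\gamma^jH$, and its other atoms are nonnegative. In particular, under every policy, every read action has $n$ atoms at $-\alpha$ and no other negative atoms.

*The input.* Put $z=-\alpha$ if $\pi_u\le1/32$, and $z=t$ if $\pi_u\ge31/32$. By (4) and $n/m\ge1/3$, in both cases

$$F_{\eta_u}(x)\le\tfrac1{16}\quad\text{for }x<z,\qquad\qquad F_{\eta_u}(z)\ge\tfrac13-\tfrac1{16}>\tfrac14.$$

Let $y=H/2+\beta z$, which is positive. Then $N(x)\ge15m/16$ for $x<y$, and $N(x)<3m/4$ for $x\ge y$.

*The high atoms.* We claim that for $0\le j\le k$ and $x\ge0$,

$$N_j(x)=\#\{0\le i<j:\ x<\gamma^iy\}.$$

This holds for $j=0$. Assume it for $j-1$.

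- If $x\ge y$, then $N'=0$ and (7) is less than $1/2$. So $N_j(x)=0$.
- If $0\le x<y$, then $N'\le k-1<m/8$, so $3m/4<N(x)-N'\le m$. The correction in (7) lies in $(1/2,2/3]$, and $N_j(x)=N'+1$.

This proves the claim. The positive atoms at $\hat u$ are therefore $y,\gamma y,\dots,\gamma^{k-1}y$, and

$$x_u=-\frac{n\alpha}m+\lambda\Big(\frac H2+\beta z\Big)=x^-+\lambda\beta(z+\alpha).\qquad∎$$

## Appendix C Omitted Proofs of Risk-Sensitive Control

### C.1 Proof of Lemma 4.4

*Large $m$.* Regard $G$ as a function on $\mathbb R$. It is continuous at $0$ and $1$. Since $\mu$ is not uniform, $G$ has a continuity point $p^*\in(0,1)$ with $G(p^*)\ne p^*$. For $h>0$, define

$$\Lambda_h(b)=G(p^*)\big[G(b+h)-G(b)\big]-\big[G(b+p^*h)-G(b)\big].$$

Fubini's theorem gives $\int_{\mathbb R}[G(b+c)-G(b)]\,\mathrm db=c$ for $c>0$. Hence

$$\int_{\mathbb R}\Lambda_h(b)\,\mathrm db=h\,(G(p^*)-p^*).$$

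Also $|\Lambda_h(b)|\le G(b+h)-G(b)$. Windows $[b,b+h]$ outside $[0,1]$ contribute nothing to the integral. Windows that contain $0$, $p^*$ or $1$ contribute $o(h)$ as $h\to0$, by continuity at these points.

So for some $h$, there is a set of $b$ of positive measure with $[b,b+h]\subset(0,1)\setminus\{p^*\}$ and $\Lambda_h(b)\ne0$. Choose $b^*$ in this set such that $b^*$, $b^*+p^*h$ and $b^*+h$ are continuity points of $G$. Let $\Gamma_0,\Gamma_p,\Gamma_1$ be the values of $G$ at these three points, and put $\Lambda^*=\Lambda_h(b^*)$.

Choose neighborhoods of these three points and of $p^*$ on which $G$ stays within $|\Lambda^*|/200$ of its value at the center. Take rationals $(p,b_0,b_1)$ sufficiently close to $(p^*,b^*,b^*+h)$, take $\omega$ sufficiently small, and take $m_0$ sufficiently large. Then for $m\ge m_0$, the number $p$ can be chosen as a multiple of $1/m$, and all roundings in part 2 lie in the corresponding neighborhoods. Thus $|\Lambda|\ge|\Lambda^*|/2$, and part 2 holds. This includes $m=\infty$.

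*Small $m$.* Let $2\le m<m_0$. Choose $i$ with $w_i\ge1/m$, and put $p=1/m$. Let $c=1/(2m)$ if $G(p)\le1/2$, and $c=1-1/(2m)$ otherwise. Put

$$b_0=\tau_i-\frac c{4m},\qquad b_1=b_0+\frac1{4m}.$$

The window lies inside $((i-1)/m,i/m)$. The rounding of $b_0+(b_1-b_0)t$ is $(i-1)/m$ for $t<c$, and is $i/m$ for $t>c$.

The points $0,p,1$ are all at distance at least $1/(2m)$ from $c$. Define $\Gamma_0,\Gamma_p,\Gamma_1$ as the values of $G$ at the corresponding roundings. Part 2 then holds with zero error if $\omega<1/(4m_0)$. In the two cases, $\Lambda=-(1-G(p))w_i$ and $\Lambda=G(p)w_i$ respectively, so $|\Lambda|\ge1/(2m_0)$.

Taking $\kappa=\min\{|\Lambda^*|/2,\ 1/(2m_0)\}$ completes the proof. ∎

### C.2 Proof of Lemma 4.5

For now, let $o_1,o_2\in[-2\beta D,2\beta D]$ be arbitrary. The stop laws lie in $\mathscr P_m$ and are supported in $[-D,D]$. Read laws are also supported in $[-D,D]$, since they are laws on $[-H,H]$ scaled by $\gamma$. Hence the same is true of $\eta_u$.

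*Step 1: the shape of a read law.* Let

$$\nu=b_0\delta_{-D}+(b_1-b_0)\eta_u+(1-b_1)\delta_D.$$

The target at $\hat u$ is the law of $H\phi_0(U)+\beta F_\nu^{-1}(U)$. Both summands are nondecreasing and left-continuous in $U$, so their sum is the quantile function of the target.

For finite $m$, the function $\phi_0$ is constant on each interval $((i-1)/m,i/m]$. It follows that, for some projection $\nu'$ of $\nu$, the action read$(u)$ has quantile function

$$D\phi_0+\gamma\beta F_{\nu'}^{-1}. \tag{8}$$

For $m=\infty$ this holds with $\nu'=\nu$. In particular, every read law has quantile function within $\beta D$ of $D\phi_0$. Writing $\bar\phi_e=\int\phi_e\,\mathrm d\mu$, we also get

$$x_u=D\bar\phi_0+\gamma\beta\rho(\nu').$$

*Step 2: the response to the input.* For $e\in\{0,1\}$, let $F_e$ be the distribution function with quantile function $D\phi_e$. It takes values in $\{0,p,1\}$. Define

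$$\rho_e=D-\int_{-D}^D\Gamma_{F_e(x)}\,\mathrm dx\ \in[-D,D].$$

The value for the step shape minus the value for the flat shape is $\frac D2\big(g\Gamma_0+(1-g)\Gamma_1-\Gamma_p\big)$. This is within $\beta D/2$ of $D\Lambda/2$. By the ordering of $\phi_0$ and $\phi_1$,

$$\rho_1-\rho_0\ge\tfrac12D(|\Lambda|-\beta)\ge0.49\,D|\Lambda|.$$

Let $e=0$ if $\pi_u\le\omega$, and $e=1$ if $\pi_u\ge1-\omega$. With probability at least $1-\omega$, the action at $u$ has quantile function within $2\beta D$ of $D\phi_e$. The distribution functions of all such actions equal $F_e(x)$, unless $x$ is within $2\beta D$ of one of the at most two values of $D\phi_e$. This exceptional set has length at most $8\beta D$.

Outside it, (4) gives $|F_{\eta_u}(x)-F_e(x)|\le2\omega$. For $-D\le x<D$, the number $F_{\nu'}(x)$ is a rounding of $b_0+(b_1-b_0)F_{\eta_u}(x)$. By (2) and part 2 of Lemma 4.4,

$$|\rho(\nu')-\rho_e|\le\frac{2D|\Lambda|}{100}+8\beta D\le0.03\,D|\Lambda|.$$

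So (6) holds with

$$x^-=D\bar\phi_0+\gamma\beta\big(\rho_0+0.03D|\Lambda|\big),\qquad x^+=D\bar\phi_0+\gamma\beta\big(\rho_1-0.03D|\Lambda|\big).$$

*Step 3: the stop scores.* The numbers $x^\pm$ do not depend on $o_1,o_2$, and $x^+-x^-\ge0.43\,\gamma\beta D\kappa>4\sigma$. We can therefore choose rationals $o_1,o_2$ for which $t_j=D\bar\phi_1+o_j$ satisfies (5).

Each $t_j$ lies between $D\bar\phi_0+\gamma\beta\rho_0$ and $D\bar\phi_0+\gamma\beta\rho_1$, and $|\bar\phi_1-\bar\phi_0|\le\beta/2$. Hence $|o_j|\le\gamma\beta D+\beta D/2\le2\beta D$, as assumed. ∎

## Appendix D Omitted Proofs of Policy Evaluation

### D.1 Proof of Lemma 4.6

Write $p_e=n_e/N$ with integers $n_e$ and $N$, and let $T=\lceil\tau N\rceil$. The least $\tau$-quantile is at most $x$ if and only if $\sum_en_eb_e\ge T$, where $b_e=\mathbf 1\{y_e\le x\}$. A circuit of AND and OR gates for this threshold function therefore computes the quantile once AND is replaced by max and OR by min. Such circuits of polynomial size are due to Beimel and Weinreb [28]. We include a construction.

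Take the least $B$ with $2^B>N$. Put $n_0=2^B-T$ and $b_0=1$. Define the carries

$$c_0=0,\qquad c_{j+1}=\Big\lfloor\tfrac12\Big(c_j+\sum_{e=0}^K\operatorname{bit}_j(n_e)\,b_e\Big)\Big\rfloor.$$

Then $c_j\le K+1$ for all $j$, and $c_B=\lfloor2^{-B}\sum_{e=0}^Kn_eb_e\rfloor$. So the threshold is met exactly when $c_B\ge1$.

Store each carry in unary. One step sorts at most $2(K+1)$ bits in decreasing order, using AND/OR comparators, and keeps the outputs in even positions. Finally, constant wires can be propagated away, because $1\le T\le N$ makes the function nonconstant. ∎

### D.2 Proof of Lemma 4.7

Pad the circuits with gates $\max(y,y)$ so that they are layered and have a common depth $h\ge1$. By bisection, find a rational $\lambda\in(0,1)$ with $0\le\gamma-\lambda^h\le\zeta$.

Make each gate a vertex of the same type in a game with discount factor $\lambda$. An argument that is another gate gives an edge to that gate with reward zero. An argument $r+\gamma x_{j'}$ gives an edge to the output gate of circuit $j'$ with reward $r/\lambda^{h-1}$.

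By positive homogeneity, the values $x'$ at the output gates solve the original system with $\gamma$ replaced by $\lambda^h$. Since $\|x'\|_\infty\le H$, contraction gives $\|x-x'\|_\infty\le\zeta H^2$.

Each circuit outputs one of its inputs. So $x$ solves a nonsingular linear system of the form $x_j=r_j+\gamma x_{j'(j)}$. Its entries therefore have denominators at most $2^B$, for some $B$ polynomial in the input size. Choosing $\zeta$ with $\zeta H^2<2^{-2B-1}$ lets us recover $x$ from $x'$ by continued fractions. ∎

### D.3 Proof of Lemma 4.8

An increasing affine change of the rewards changes the game values affinely. We may therefore assume that $r_e\in[0,\gamma^m/2]$.

Make each vertex a state that follows each of its two edges, with that edge's reward, with probability $2/7$. A Min vertex also exits with value $0$ with probability $2/(7m)$. All remaining probability goes to an exit with value $H$. Take any quantile fixed point $\theta$. Its atoms are nonnegative because the rewards are.

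Let $a_i=\min_v\theta(v,i)$, where $v$ ranges over the vertices, and put $a_{m+1}=H$. For $2\le i\le m$, an outcome below $\gamma a_{i+1}$ must come from the zero exit or from one of the first $i$ atoms of a successor. These have total mass at most $2(2i+1)/(7m)$, which is less than $\tau_i$. Hence $a_i\ge\gamma a_{i+1}$. So every outcome that comes from an atom of index at least two, or from the exit with value $H$, is at least $\gamma^mH$.

For the two edges $e=(v,u)$, the outcomes $y_e=r_e+\gamma\theta(u,1)$ have total mass $4/(7m)>\tau_1$. Thus $\theta(v,1)\le\max_ey_e$. It follows that all first atoms, and all $y_e$, are at most $\gamma^mH/2$.

The lowest outcomes at $v$ are therefore the two numbers $y_e$, together with $0$ at a Min vertex. Each has mass $2/(7m)$. Since $2/7<1/2<4/7$, the atom $\theta(v,1)$ is the second smallest of them. This is $\max_ey_e$ at a Max vertex and $\min_ey_e$ at a Min vertex. Hence $\theta(\cdot,1)$ is the value vector of the game. ∎
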